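# The Deterministic Oracle Complexity of Higher-Order Dual Methods Without Strong Convexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study dual methods for minimizing a convex function with Lipschitz $p$-th derivative under linear equality constraints. Such a method chooses multipliers, receives minimizers of the Lagrangian over a compact convex set known to contain a solution, and sees the derivatives of the objective only at these points. Strong convexity is not assumed, so the dual function need not be differentiable. We give a method that reaches a primal-dual gap of $\mathcal O(1/k^{(p+1)/2})$ after $k$ Lagrangian minimizations, with or without augmentation. For the ordinary Lagrangian, we prove that no deterministic dual method improves this bound by more than a constant factor, even with derivatives of all orders. The lower bound holds in dimension $\mathcal O(k\log k)$, for an oracle that may return any minimizer. For the method of multipliers with a fixed penalty, with subproblems solved to $1/k$ times the target accuracy, the optimal deterministic exponent is $\max\{2,(p+1)/2\}$. In that model, Nesterov's exponent $2$ can be exceeded exactly when $p\ge4$.**

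## I. Introduction

Resource allocation, network flow and distributed control lead to convex programs of the form

$$f^\star=\min_{x\in\mathbb R^n} f(x)\ \text{ s.t. }\ Ax=b, \tag{1}$$

which become easy once the coupling constraints are replaced by prices. A dual method announces a multiplier, observes a minimizer of the Lagrangian, and revises the multiplier. Its cost is measured by the number $k$ of Lagrangian minimizations.

When $f$ is merely convex, the dual function is nonsmooth, and the dimension-free black-box rate is $1/\sqrt k$ [1]. A Lipschitz gradient of $f$ improves this to $1/k$ [2]. A quadratic penalty makes the dual smooth, and acceleration then gives $1/k^2$ [3], [4]. Recent refinements concern last-iterate estimates and convergence of the iterates [5], [6]. Larger exponents can be obtained by strengthening the penalty [3], [7], but this moves the difficulty into the subproblem.

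Higher derivatives offer another route. If $\nabla^pf$ is Lipschitz, methods that choose their own evaluation points attain the optimal objective error $1/k^{(3p+1)/2}$ [8]–[10]. Fazlyab, Koppel, Ribeiro and Preciado [11] carried the accelerated higher-order methods of [12] over to the dual problem. They asked whether dual acceleration is possible without strong convexity, and obtained $1/k^2$ by augmentation. Their second-order method attains $1/k^3$, but needs strong convexity again. Later dual tensor and Newton methods assume that the dual function has Lipschitz higher derivatives [13] or is self-concordant [14]. Without strong convexity, smoothness of $f$ implies neither property. Moreover, an arbitrarily small change of the multiplier can move the Lagrangian minimizer far from every point at which derivatives are known.

This leaves the following question: *which rates can a dual method extract from the higher derivatives of an objective that is not strongly convex?* We answer it for deterministic methods and every order $p\ge1$. Let $\nabla^pf$ be $L$-Lipschitz, and let the Lagrangian be minimized over a compact convex set of diameter $D$ that contains a solution of (1).

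In Section III, we give a method that produces a feasible point and a multiplier with primal-dual gap $\mathcal O(LD^{p+1}/k^{(p+1)/2})$. The constant depends only on $p$. Thus every polynomial rate is available for sufficiently smooth objectives, with neither strong convexity nor augmentation. In Section IV, we prove a matching lower bound for the ordinary Lagrangian, in dimension $\mathcal O(k\log k)$, when the oracle may return any minimizer. We then consider a fixed penalty $\rho>0$ and an optimal multiplier of norm at most $R$. If subproblems are solved to $1/k$ times the target accuracy, the optimal dual error is of order

$$\min\Big\{\frac{R^2}{\rho k^2},\ \frac{LD^{p+1}}{k^{(p+1)/2}}\Big\}.$$

The method has the architecture of Dantzig–Wolfe decomposition and Kelley's cutting-plane method [15], [16], with Nesterov's convex Taylor models [9] in place of points. Its analysis adapts the conditional-gradient argument behind the known case $p=1$ [2]. The new step is a curvature bound that involves no derivative of order below $p+1$. The lower bound uses the resisting oracle of [1], [8] and smoothed maxima, as in [17]. The usual offsets between the pieces of the maximum accumulate over the queries and lose a power of $k$. We avoid this loss through a dyadic construction in which the returned minimizer itself separates the pieces. To our knowledge, both bounds are new for every $p\ge2$. A related limitation of higher derivatives, for fixed-point problems, is proved in [18].

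## II. Linearly Constrained Convex Optimization

### A. Notation and preliminaries

Norms are Euclidean, and $t_+=\max\{t,0\}$. We write $\|\nabla^jf(x)\|=\max_{\|e\|=1}|\nabla^jf(x)[e]^j|$, which equals the operator norm of this symmetric form. The letters $c,c_0,c_1,\dots$ denote positive constants that depend only on $p$, and the value of $c$ may change between occurrences. Our $p$ is the order of the Lipschitz derivative, which is denoted $p-1$ in [11].

Let $\nabla^pf$ be $L$-Lipschitz, and let $T$ be the Taylor polynomial of $f$ of degree $p$ at $y$. Taylor's formula gives

$$|f(x)-T(x)|\le L\|x-y\|^{p+1},\qquad \|\nabla^2f(x)-\nabla^2T(x)\|\le L\|x-y\|^{p-1}, \tag{2}$$

where the second inequality is for $p\ge2$.

### B. Problem Statement

**Assumption 1 (Smoothness)** *The function $f\colon\mathbb R^n\to\mathbb R$ is convex and $p$ times differentiable, and $\nabla^pf$ is $L$-Lipschitz for some $L>0$.*

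**Assumption 2 (Localization)** *A given compact convex set $\mathcal X$ of diameter at most $D>0$ contains a solution $x^\star$ of (1).*

The set $\mathcal X$ is not an additional constraint in (1). It only keeps the Lagrangian minimizers bounded. For $A\in\mathbb R^{m\times n}$ and a penalty $\rho\ge0$, define

$$\mathcal L_\rho(x,\lambda)=f(x)+\lambda^\top(Ax-b)+\frac\rho2\|Ax-b\|^2,\qquad d_\rho(\lambda)=\min_{x\in\mathcal X}\mathcal L_\rho(x,\lambda). \tag{3}$$

Since $x^\star\in\mathcal X$, we have $d_\rho\le f^\star$. Equality holds at every Lagrange multiplier $\lambda^\star$, that is, whenever $\nabla f(x^\star)+A^\top\lambda^\star=0$.

**Definition 1 (Dual Method)** An *oracle with tolerance* $\delta\ge0$ answers a query $\lambda\in\mathbb R^m$ with any point $x\in\mathcal X$ such that

$$\mathcal L_\rho(x,\lambda)\le d_\rho(\lambda)+\delta, \tag{4}$$

together with $f(x)$ and all derivatives of $f$ that exist at $x$. It is *exact* if $\delta=0$. A *deterministic dual method* knows $A$, $b$, $\mathcal X$ and the constants of the problem class. Its queries and its output multiplier are arbitrary functions of these data and of the earlier answers.

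This is the kind of information used by both algorithms of [11]. Only oracle calls are counted.

## III. Dual Cutting Planes from Taylor Models

### A. The Method

Let $x_0,x_1,\dots$ be the answers of the oracle, and let $T_i$ be the Taylor polynomial of $f$ of degree $p$ at $x_i$. Define the model

$$U_i(x)=T_i(x)+2L\|x-x_i\|^{p+1} \tag{5}$$

and its dual function

$$\hat d_i(\lambda)=\min_{x\in\mathbb R^n}\{U_i(x)+\lambda^\top(Ax-b)\}. \tag{6}$$

Each $\hat d_i$ serves as a curved cut. The next multiplier solves the master problem

$$V_k=\max_{\lambda\in\mathbb R^m}\ \min_{0\le i<k}\hat d_i(\lambda). \tag{7}$$

**Lemma 1** *Under Assumptions 1 and 2, each $U_i$ is strictly convex and satisfies*

$$L\|x-x_i\|^{p+1}\le U_i(x)-f(x)\le3L\|x-x_i\|^{p+1}. \tag{8}$$

*The maximum in (7) is attained. Let $\lambda_k$ be a maximizer, and let $z_i$ be the unique minimizer in (6) at $\lambda_k$. There are convex weights $\alpha_i$, supported on $\{i<k:\hat d_i(\lambda_k)=V_k\}$, such that $\bar x_k=\sum_i\alpha_iz_i$ satisfies $A\bar x_k=b$ and*

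$$V_k\ge f(\bar x_k)+L\sum_i\alpha_i\|z_i-x_i\|^{p+1}. \tag{9}$$

*Further, for any convex weights $\beta_i$ and points $y_i$ with $A\sum_{i<k}\beta_iy_i=b$,*

$$V_k\le\sum_{i<k}\beta_iU_i(y_i). \tag{10}$$

*Proof:* See Appendix VI-A. ■

---

**Algorithm 1** Dual Cutting-Plane Method of Order $p$

**Require:** the order $p$, the constant $L$, and an oracle for $\mathcal L_\rho$ with $\rho\ge0$.

Query $\lambda_0=0$, receive $x_0$, and form $U_0$.

**for** $k=1,2,\dots$ **do**

1. Compute a maximizer $\lambda_k$ of (7).
2. Form the feasible point $\bar x_k$ of Lemma 1.
3. Query $\lambda_k$, receive $x_k$, and form $U_k$.

**end for**

---

The master problem is a convex program that requires no further access to $f$. The method does not use $D$.

### B. Convergence Analysis

Set $E_k=V_k-f^\star$, $\gamma_k=V_k-d_\rho(\lambda_k)$ and $\Delta_0=3LD^{p+1}$. The sequence $E_k$ is nonincreasing. By (8) and (10), $V_1\le U_0(x^\star)\le f^\star+\Delta_0$. Together with (9) and $d_\rho\le f^\star$, this gives

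$$0\le E_k\le\min\{\gamma_k,\Delta_0\},\qquad f(\bar x_k)-d_\rho(\lambda_k)\le\gamma_k. \tag{11}$$

To decrease $V_k$, we give the new point $x_k$ a small weight and restore feasibility by translating all the points $z_i$. The cost of this translation depends on the curvature of the models, which Assumption 1 does not bound. However, the Lagrangian is at most $V_k$ on the triangle with vertices $z_i$, $\bar x_k$ and $x_k$. This forces the curvature to be small in the plane of the triangle, and the translation lies in that plane.

**Lemma 2** *Under Assumptions 1 and 2, there is $\kappa\in(0,1]$, depending only on $p$, with the following property. If $\gamma_k\ge2\delta$, and $\Delta>0$ satisfies $E_k\le\Delta\le\min\{\gamma_k,\Delta_0\}$, then*

$$E_{k+1}\le E_k-\kappa\,(\Delta/\Delta_0)^{2/(p+1)}\,\gamma_k. \tag{12}$$

*Proof:* See Appendix VI-B. ■

**Theorem 1 (Upper Bound)** *Let Assumptions 1 and 2 hold, let $\rho\ge0$, and let the oracle have tolerance $\delta\ge0$. Then Algorithm 1 satisfies $A\bar x_j=b$ for all $j$, and for every $k\ge1$,*

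$$\min_{1\le j\le k}\big[f(\bar x_j)-d_\rho(\lambda_j)\big]\le\max\Big\{\frac{C_pLD^{p+1}}{k^{(p+1)/2}},\ 2\delta\Big\}, \tag{13}$$

*where $C_p$ depends only on $p$.*

*Proof:* Let $\omega=2/(p+1)$ and $\Gamma=\min_{j\le k}\gamma_j$. By (11), it suffices to bound $\Gamma$, and we may assume $\Gamma>2\delta$. If $\gamma_1\ge\Delta_0$, then Lemma 2 with $\Delta=\Delta_0$ gives $\kappa\gamma_1\le E_1\le\Delta_0$. Hence $\varepsilon=\kappa\Gamma$ satisfies $0<\varepsilon\le\Delta_0$ in all cases.

At each iteration $j\le k$, Lemma 2 applies with $\Delta=\max\{E_j,\varepsilon\}$. For an integer $s\ge0$, consider the iterations at which $2^s\varepsilon\le\Delta<2^{s+1}\varepsilon$. At the first of them $E_j<2^{s+1}\varepsilon$, and each of them decreases $E_j$ by at least $\kappa(2^s\varepsilon/\Delta_0)^\omega2^s\varepsilon$. Since $E_j$ is nonincreasing and nonnegative, there are at most $(2/\kappa)(\Delta_0/(2^s\varepsilon))^\omega$ such iterations. Summing over $s$ gives $k\le c(\Delta_0/\Gamma)^\omega$, which is (13). ■

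**Remark 1 (Scope)** The proof uses $\mathcal X$ only through $d_\rho\le f^\star$ and the bound $D$ on the pairwise distances among $x^\star,x_0,\dots,x_k$. It therefore also covers $\mathcal X=\mathbb R^n$, provided the returned minimizers exist and obey this bound. With $\rho=0$, a separable objective and a product set $\mathcal X$, each oracle call splits into independent subproblems.

## IV. Lower Bounds for Dual Methods

### A. A Hard Objective

Fix a convex $C^\infty$ function $g$ by convolving $(t-2)_+$ with an even mollifier supported in $[-1,1]$, and put $g_s(t)=s\,g(t/s)$ for $s>0$. Then $0\le g_s'\le1$ and

$$(t-2s)_+\le g_s(t)\le t_+,\qquad g_s(t)=0\ \text{ for }t\le s,\qquad g_s(t)=t-2s\ \text{ for }t\ge3s.$$

The map $(u,v)\mapsto u+g_s(v-u)$ is convex and nondecreasing in both arguments. It is a smoothed maximum, and it equals $u$ near every point with $v\le u$.

Let $N=2^H$ with $H\ge1$, and let $n=N(H+1)$. In this subsection and in Appendices VI-C and VI-D, the coordinates of $x\in\mathbb R^n$ are written $x_{i,\ell}$, with $1\le i\le N$ and $0\le\ell\le H$. A *block of level* $\ell$ is one of the consecutive intervals of length $2^\ell$ that partition $\{1,\dots,N\}$. A block $I$ of level $\ell\ge1$ has two halves $I'$ and $I''$. The block of level $H$ is the *root*. Define

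$$t_\ell=\frac{2^\ell}N,\quad w_\ell=t_\ell^{1/(4p)},\quad \mu_\ell=\sqrt{t_\ell}\,w_\ell,\quad a_\ell=\sqrt{\frac{w_\ell}N},\quad r_\ell=12\sqrt{2^\ell w_\ell},\quad\sigma=w_0. \tag{14}$$

We will use that $\sum_\ell w_\ell\le c$, $a_\ell r_\ell=12\mu_\ell$, $r_\ell\ge\sigma$ and $\mu_0\le\dots\le\mu_H=1$.

For a block $I$ of level $\ell$, let

$$W_I(x)=\sum_{i\in I}\Big(\sum_{j=\ell+1}^Ha_jg_\sigma(x_{i,j})-\sum_{j=1}^Ha_jx_{i,j}\Big). \tag{15}$$

For $\ell\ge1$, these convex functions satisfy

$$W_I=W_{I'}+W_{I''}-a_\ell\sum_{i\in I}g_\sigma(x_{i,\ell}). \tag{16}$$

We combine them recursively. Set $S_I=0$ at level $0$ and $S_I=G_{I'}+G_{I''}$ at higher levels, and define

$$G_I=S_I+g_{\mu_\ell}(W_I-S_I)\ \text{ for }\ell<H,\qquad F=G_{\rm root}=S_{\rm root}+g(W_{\rm root}+8-S_{\rm root}). \tag{17}$$

By (16), large positive coordinates of level $\ell$ in $I$ switch off the piece $W_I$.

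A second function will dominate $F$ far from the origin. It is designed to stay constant while the oracle raises a coordinate to switch off a piece. For a block $I$ of level $\ell(I)$, let $\nu_I(x)=(\sum_{i\in I}g_\sigma(x_{i,\ell(I)})^2)^{1/2}$, and set

$$Q=\sum_Ig_{2r_{\ell(I)}}(\nu_I)^2+\sum_{i,\ell}g_\sigma(-x_{i,\ell})^2,\qquad B=K\big(\sqrt{N+Q}-\sqrt N\big), \tag{18}$$

where the first sum runs over all blocks. The hard objective is

$$h=B+g(F-B). \tag{19}$$

**Lemma 3** *There are constants $K$ and $c_\star$, depending only on $p$, such that:*

1. *$h$ is convex and $C^\infty$, and $h(0)=4$;*
2. *$\|\nabla^jh\|\le c_\star$ on $\mathbb R^n$ for $1\le j\le p+1$;*
3. *$F(x)\le B(x)$ whenever $\|x\|\ge c_\star\sqrt N$, and $\sum_\ell(3r_\ell)^2\le c_\star^2N$.*

*Proof:* See Appendix VI-C. ■

For $1\le\tau\le N$, let $\Pi_\tau$ be the projection onto the coordinates $(i,\ell)$ with $i<\tau$ together with the coordinate $(\tau,0)$. Let $F_\tau$ be the sum of $G_I$ over the maximal blocks contained in $\{1,\dots,\tau-1\}$, and define

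$$B_\tau=B\circ\Pi_\tau,\qquad h_\tau=B_\tau+g(F_\tau-B_\tau). \tag{20}$$

Then $h_\tau=h_\tau\circ\Pi_\tau$. The next lemma lets the oracle answer query $\tau$ while exposing only $h_\tau$. Let $\mathcal B$ be the closed ball of radius $2c_\star\sqrt N$ centered at the origin.

**Lemma 4** *For $1\le\tau\le N$, we have $h\ge h_\tau$ and $h_\tau(0)=0$. For every $x\in\mathcal B$ with $x=\Pi_\tau x$, there is $x^+\in\mathcal B$ that differs from $x$ only in the coordinates $(\tau,1),\dots,(\tau,H)$, such that $h=h_\tau$ on a neighborhood of $x^+$ in $\mathbb R^n$.*

*Proof:* See Appendix VI-D. ■

### B. The Ordinary Lagrangian: $\rho=0$

**Theorem 2 (Lower Bound)** *Let $p,k\ge1$ and $L,D>0$. There is a dimension $n=\mathcal O(k\log(k+1))$ with the following property. Take $A=I_n$, $b=0$, and $\mathcal X$ the centered ball of diameter $D$. For every deterministic dual method that makes $k$ calls with $\rho=0$, there are a $C^\infty$ function $f$ satisfying Assumption 1 and an exact oracle for which the output $\lambda$ obeys*

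$$f^\star-d_0(\lambda)\ge\frac{c\,LD^{p+1}}{k^{(p+1)/2}}. \tag{21}$$

*Proof:* Regard the output as query number $k+1$. Let $N$ be the least power of two with $N\ge k+1$, so that $N\le2k$. Put $\eta=D/(4c_\star\sqrt N)$, and let $0<\varepsilon\le L\eta^{p+1}/c_\star$. We construct an orthogonal matrix $O$, with columns $o_{i,\ell}$, and take

$$f(x)=\varepsilon\,h(O^\top x/\eta). \tag{22}$$

By Lemma 3, $f$ satisfies Assumption 1 and $f^\star=f(0)=4\varepsilon$. The map $x\mapsto O^\top x/\eta$ sends $\mathcal X$ onto $\mathcal B$.

Suppose that the columns with $i<\tau$ have been chosen and that the method queries $\lambda_\tau$. Extend them by orthonormal vectors $o_{\tau,0},\dots,o_{\tau,H}$, so that $\lambda_\tau$ lies in the span of $o_{\tau,0}$ and the earlier columns. For every completion of $O$, the vector $y=\eta O^\top\lambda_\tau/\varepsilon$ is the same and satisfies $y=\Pi_\tau y$.

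Choose a minimizer $u$ of $h_\tau(u)+y^\top u$ over $\mathcal B$. Since $\Pi_\tau\mathcal B\subset\mathcal B$, we may take $u=\Pi_\tau u$. Let $u^+$ be given by Lemma 4. Then

$$h(u^+)+y^\top u^+=h_\tau(u)+y^\top u\le h(v)+y^\top v\qquad\text{for all }v\in\mathcal B.$$

Thus $\eta Ou^+$ is an exact minimizer of $\mathcal L_0(\cdot,\lambda_\tau)$ over $\mathcal X$, and the oracle returns it. This point involves only columns that have already been chosen. The same is true of the value and all derivatives of $f$ there, because $h=h_\tau\circ\Pi_\tau$ near $u^+$. The answer is therefore correct for every completion of $O$. Moreover,

$$d_0(\lambda_\tau)=\varepsilon\big(h_\tau(u)+y^\top u\big)\le\varepsilon h_\tau(0)=0.$$

After query $k+1$, complete $O$ arbitrarily. Every query, including the output, has dual error at least $4\varepsilon$. The choice $\varepsilon=L\eta^{p+1}/c_\star$ gives (21). ■

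Theorems 1 and 2 determine the optimal deterministic rate up to a factor that depends only on $p$.

### C. The Method of Multipliers: $\rho>0$

We now fix a penalty, and assume in addition that (1) has a Lagrange multiplier with $\|\lambda^\star\|\le R$. Define

$$\varepsilon_k=\min\Big\{\frac{R^2}{\rho k^2},\ \frac{LD^{p+1}}{k^{(p+1)/2}}\Big\}. \tag{23}$$

**Theorem 3 (Fixed Penalty)** *Let $p\ge1$, $k\ge2$ and $\rho,R,L,D>0$. Consider problems that satisfy Assumptions 1 and 2 and $\|\lambda^\star\|\le R$, and oracles with tolerance $\delta=\varepsilon_k/k$.*

1. *Some deterministic dual method returns, after $k$ calls, a multiplier with $f^\star-d_\rho(\lambda)\le C_p'\,\varepsilon_k$ on every such problem, where $C_p'$ depends only on $p$.*
2. *For every deterministic dual method that makes $k$ calls, there are such a problem, with $f\in C^\infty$ and $n=\mathcal O(k\log k)$, and such an oracle, for which the output satisfies $f^\star-d_\rho(\lambda)\ge c\,\varepsilon_k$.*

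*Proof:* See Appendix VI-E. ■

For fixed $\rho,R,L,D$, the optimal exponent in this model is $\max\{2,(p+1)/2\}$. A Lipschitz Hessian, or even a Lipschitz third derivative, does not improve the exponent of the accelerated method of multipliers. From $p=4$ on, Algorithm 1 does. At $p=5$ it reaches the exponent $3$ that [11] obtains under strong convexity.

**Remark 2 (Limits of the Lower Bounds)** Both lower bounds concern deterministic methods, and both use the freedom of the oracle to choose among the points that satisfy (4). They do not cover randomized methods, or exact minimization with $\rho>0$. The upper bounds remain valid for exact oracles.

## V. Conclusion

We determined the deterministic oracle complexity of dual methods for convex objectives with a Lipschitz $p$-th derivative, when the ordinary Lagrangian is minimized over a compact convex set containing a solution. The optimal rate is $1/k^{(p+1)/2}$, and a cutting-plane method built from Taylor models attains it without any smoothness of the dual function. For the inexact method of multipliers with a fixed penalty, the optimal rate is the better of this rate and Nesterov's. It remains open whether randomization or exact augmented subproblems can improve these exponents, and whether the master problem can be kept of bounded size.

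## VI. Appendix

### A. Proof of Lemma 1

The bounds (8) follow from (2). For $p=1$, $U_i$ is a strongly convex quadratic. For $p\ge2$, the Hessian of $\|x-x_i\|^{p+1}$ is at least $(p+1)\|x-x_i\|^{p-1}I_n$. By (2) and the convexity of $f$, the Hessian of $U_i$ is then positive definite except possibly at $x_i$. Hence $U_i$ is strictly convex. This is the argument of [9].

By (8), $U_i$ grows superlinearly. The minimizer in (6) therefore exists and is unique, and $\hat d_i$ is finite, concave and differentiable, with $\nabla\hat d_i(\lambda_k)=Az_i-b$.

Since $b=Ax^\star$, each $\hat d_i$ depends on $\lambda$ only through $A^\top\lambda$. Also

$$\hat d_0(\lambda)\le\max_{\|e\|\le1}U_0(x^\star+e)-\|A^\top\lambda\|.$$

Thus the maximum in (7) is attained. At a maximizer, zero is a convex combination of the gradients of the active functions $\hat d_i$. This gives the weights $\alpha_i$ and the identity $A\bar x_k=b$. It follows that $V_k=\sum_i\alpha_i\hat d_i(\lambda_k)=\sum_i\alpha_iU_i(z_i)$, and (9) follows from (8) and Jensen's inequality.

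Finally, average the inequalities $V_k\le U_i(y_i)+\lambda_k^\top(Ay_i-b)$ with the weights $\beta_i$ to obtain (10). ■

### B. Proof of Lemma 2

Write $\bar x=\bar x_k$ and $s_i=\|z_i-x_i\|$, and consider only indices with $\alpha_i>0$. Set

$$w=(\Delta/L)^{1/(p+1)}\le2D,\qquad\theta=\frac w{2D}\le1.$$

By (9), $\sum_i\alpha_is_i^{p+1}\le E_k/L\le w^{p+1}$, and hence $\sum_i\alpha_is_i\le w$. Define

$$\psi(x)=f(x)+\lambda_k^\top(Ax-b)-V_k,\qquad\psi_i(x)=U_i(x)+\lambda_k^\top(Ax-b)-V_k.$$

The function $\psi_i$ is nonnegative and vanishes at $z_i$. The convex function $\psi$ satisfies

$$\psi(z_i)\le0,\qquad\psi(\bar x)\le0,\qquad\psi(x_k)\le\delta-\gamma_k\le-\gamma_k/2, \tag{24}$$

by (8), (9) and (4), respectively.

*Curvature in the plane of the triangle.* Fix $i$, and let

$$y(s,t)=z_i+\theta s(x_k-z_i)+\theta t(\bar x-z_i),\qquad\zeta_i=3(s_i+w).$$

We have $\|x_k-z_i\|\le D+s_i$ and $\|\bar x-z_i\|\le D+w+s_i$. For $|s|,|t|\le1$, it follows that

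$$\|y(s,t)-x_i\|\le s_i+\theta(2D+w+2s_i)\le\zeta_i,\qquad\theta\|\bar x-x_k\|\le\zeta_i.$$

Consider the polynomial

$$P(s,t)=T_i(y(s,t))+\lambda_k^\top(Ay(s,t)-b)-V_k,$$

which has degree at most $p$ in two variables. Suppose $s,t\ge0$ and $s+t\le1$. Then $y(s,t)$ is a convex combination of $z_i$, $x_k$ and $\bar x$, so $\psi(y(s,t))\le0$ by (24). By (2), $P(s,t)\le L\zeta_i^{p+1}$. In the other direction, $\psi_i\ge0$ and (5) give $P(s,t)\ge-2L\zeta_i^{p+1}$.

The maximum of the absolute value over this fixed triangle is a norm on the bivariate polynomials of degree at most $p$. By equivalence of norms, every coefficient of $P$ is at most $cL\zeta_i^{p+1}$ in absolute value.

Now let

$$\varphi_i(t)=\psi_i\big(z_i+t\theta(\bar x-x_k)\big)=P(-t,t)+2L\|y(-t,t)-x_i\|^{p+1}.$$

On $[0,1]$, the second derivative of the last term is at most $2Lp(p+1)\zeta_i^{p+1}$. Hence $\varphi_i''\le cL\zeta_i^{p+1}$ there. Since $z_i$ minimizes $\psi_i$ with value zero, $\varphi_i(0)=\varphi_i'(0)=0$. Using $\sum_i\alpha_i\zeta_i^{p+1}\le cw^{p+1}$, we obtain a constant $c_0\ge1$ such that

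$$\sum_i\alpha_i\varphi_i(t)\le c_0\Delta t^2,\qquad0\le t\le1. \tag{25}$$

*Decrease of the master value.* Give weight $\alpha_i/(1+t\theta)$ to the point $z_i+t\theta(\bar x-x_k)$, and weight $t\theta/(1+t\theta)$ to $x_k$. The barycenter is $\bar x$, which is feasible, so the multiplier terms in $\psi_i$ and $\psi$ cancel on averaging. Apply (10) at iteration $k+1$, and use $U_k(x_k)=f(x_k)$, (24) and (25). This gives

$$(1+t\theta)(V_{k+1}-V_k)\le c_0\Delta t^2-t\theta\gamma_k/2.$$

Take $t=\theta/(4c_0)$. Since $\Delta\le\gamma_k$, the right-hand side is at most $-t\theta\gamma_k/4$. Therefore $V_{k+1}-V_k\le-\theta^2\gamma_k/(32c_0)$. As $\theta^2\ge\frac14(\Delta/\Delta_0)^{2/(p+1)}$, inequality (12) holds with $\kappa=1/(128c_0)$. ■

### C. Proof of Lemma 3

*Convexity and values.* Each $G_I$ is convex and nonnegative, by induction on the level. Each $\nu_I$ is the Euclidean norm of a vector of nonnegative convex functions, and so is $\sqrt{N+Q}$. Hence $B$ and $h$ are convex. The function $h$ is $C^\infty$, because $g_{2r_\ell}(\nu_I)$ vanishes near every point where $\nu_I=0$. At the origin, $W_I=S_I=0$ for all $I$, and $B=0$. Thus $F(0)=g(8)=6$ and $h(0)=g(6)=4$.

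We use two rules to bound derivatives. First, if functions depend on disjoint sets of coordinates and $j\ge2$, then the norm of the $j$-th derivative of their sum is at most the largest of the individual norms. Second, by Faà di Bruno's formula, $\nabla^j(\chi\circ u)[e]^j$ is a linear combination of the terms

$$\chi^{(v)}(u)\prod_{s=1}^v\nabla^{j_s}u[e]^{j_s},\qquad j_s\ge1,\quad j_1+\dots+j_v=j. \tag{26}$$

The coefficients depend only on $j$, and the term with $v=1$ has coefficient one.

*Derivatives of $F$.* Put

$$M_{j,\ell}=\mu_\ell w_\ell^{-j}=t_\ell^{1/2-(j-1)/(4p)}.$$

For $j\le p+1$ the exponent is at least $1/4$, so $M_{j,\ell-1}\le2^{-1/4}M_{j,\ell}$. We claim that $\|\nabla^jG_I\|\le c_jM_{j,\ell}$ for all blocks of level $\ell$ and all $1\le j\le p+1$.

The functions $W_I$, $S_I$ and $G_I$ depend only on the coordinates $(i,\ell')$ with $i\in I$ and $\ell'\ge1$. The corresponding partial derivative of $W_I$ lies in $[-a_{\ell'},0]$. The same holds for $S_I$ and $G_I$ by induction, since $\nabla G_I$ is a convex combination of $\nabla S_I$ and $\nabla W_I$. All three gradients therefore have squared norm at most $2^\ell\sum_{\ell'}a_{\ell'}^2\le ct_\ell$. This proves the claim for $j=1$.

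Let $j\ge2$, assume the claim for all lower orders, and argue by induction on $\ell$. The first rule gives

$$\|\nabla^jW_I\|\le cN^{-1/2}\sigma^{1-j}=cM_{j,0}\le cM_{j,\ell},\qquad\|\nabla^jS_I\|\le2^{-1/4}c_jM_{j,\ell}.$$

By (17) and (26), $\nabla^jG_I$ is a convex combination of $\nabla^jS_I$ and $\nabla^jW_I$, plus terms with $v\ge2$. These terms involve only derivatives of $W_I-S_I$ of order below $j$, and $|g_{\mu_\ell}^{(v)}|\le c\mu_\ell^{1-v}$. Each is thus bounded by a multiple of $\mu_\ell^{1-v}\mu_\ell^vw_\ell^{-j}=M_{j,\ell}$. We conclude that

$$\|\nabla^jG_I\|\le(2^{-1/4}c_j+c')M_{j,\ell},$$

where $c'$ depends only on $p$ and $c_1,\dots,c_{j-1}$. The choice $c_j=c'/(1-2^{-1/4})$ closes the induction. Since $M_{j,H}=1$, we obtain $\|\nabla^jF\|\le c_j$.

*Derivatives of $B$.* For $2\le j\le p+1$, the $j$-th derivative of $g_\sigma^2$ is bounded by $c\sigma^{2-j}$. Fix a block $I$ of level $\ell$, and write $q=\nu_I^2$ and $r=r_\ell$. Then $\|\nabla q\|\le2\sqrt q$, and $\|\nabla^jq\|\le c\sigma^{2-j}$ for $j\ge2$.

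The term of $I$ in $Q$ is $r^2\chi(q/r^2)$, where $\chi(s)=g_2(\sqrt s)^2$. The function $\chi$ vanishes on $[0,4]$ and equals $(\sqrt s-4)^2$ for $s\ge36$. Hence $|\chi^{(v)}(s)|\le cs^{1-v}$ for $1\le v\le p+1$. We need only consider points with $q\ge4r^2$. There $\sqrt q\ge\sigma$, so $\|\nabla^jq\|\le c\sqrt q\,\sigma^{1-j}$ for all $1\le j\le p+1$.

For $j\ge2$, the term of (26) with $v=1$ is at most $c\sigma^{2-j}$. Each term with $v\ge2$ is at most $cq^{1-v/2}\sigma^{v-j}\le c\sigma^{2-j}$. Applying the first rule to each of the two sums in (18), we get

$$\|\nabla^jQ\|\le c\sigma^{2-j}\le c\sqrt N,\qquad2\le j\le p+1.$$

In particular $\|\nabla^2Q\|\le c$. Since $Q\ge0$, this implies $\|\nabla Q\|\le c\sqrt Q$. Thus all derivatives of $Z=N+Q$ of orders $1,\dots,p+1$ are bounded by $c\sqrt Z$. Each term of (26) for $\sqrt Z$ is then at most $cZ^{(1-v)/2}\le c$. Hence $\|\nabla^jB\|\le cK$ for $1\le j\le p+1$.

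We fix $K=2c_1$. Item 2 now follows from (19) and (26).

*Growth.* We have $\sum_Ir_{\ell(I)}^2=144N\sum_\ell w_\ell\le cN$ and $\sigma^2n=N^{1-1/(2p)}(H+1)\le cN$. The bound $g_s(t)\ge t-2s$ and the triangle inequality give

$$\sqrt{Q(x)}\ge\|x\|-2\sigma\sqrt n-4\Big(\sum_Ir_{\ell(I)}^2\Big)^{1/2}\ge\|x\|-c\sqrt N.$$

Consequently $B(x)\ge2c_1\|x\|-c\sqrt N$, whereas $F(x)\le6+c_1\|x\|$. Item 3 holds once $c_\star$ is large enough. ■

### D. Proof of Lemma 4

Since $G_I\ge S_I\ge0$ for every block, $F\ge F_\tau$. Setting coordinates to zero cannot increase $Q$, so $B\ge B_\tau$. The smoothed maximum is monotone, and hence $h\ge h_\tau$. The root is not contained in $\{1,\dots,\tau-1\}$, so $F_\tau(0)=0$ and $h_\tau(0)=0$.

Let $x=\Pi_\tau x\in\mathcal B$. We distinguish two cases.

*Case 1: $\|x\|\ge c_\star\sqrt N$.* Take $x^+=x$. By Lemma 3, $F(x)\le B(x)$, so $h=B$ near $x$. Since $g_\sigma(\pm t)=0$ for $|t|\le\sigma$, also $B=B_\tau$ near $x$. The inequalities $B_\tau\le h_\tau\le h$ then give $h=h_\tau$ near $x$.

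*Case 2: $\|x\|<c_\star\sqrt N$.* Let $I_\ell$ be the block of level $\ell$ that contains $\tau$. For $1\le\ell\le H$, set

$$x^+_{\tau,\ell}=\begin{cases}r_\ell+2\sigma&\text{if }\nu_{I_\ell}(x)<r_\ell,\\0&\text{otherwise,}\end{cases}$$

and keep all other coordinates of $x$. Since $r_\ell+2\sigma\le3r_\ell$, Lemma 3 gives $x^+\in\mathcal B$.

Suppose that the coordinate $(\tau,\ell)$ was raised. Then $g_\sigma(x^+_{\tau,\ell})=r_\ell$, so $r_\ell\le\nu_{I_\ell}(x^+)<\sqrt2\,r_\ell$. The term of $I_\ell$ therefore vanishes near $x^+$, both in $Q$ and in $Q\circ\Pi_\tau$. So does the term $g_\sigma(-x_{\tau,\ell})^2$. Every other coordinate removed by $\Pi_\tau$ is zero at $x^+$, and $Q$ is locally independent of it. Hence $B=B_\tau$ near $x^+$.

It remains to show that $F=F_\tau$ near $x^+$. For this, it suffices that the argument of the smoothing function in (17) is nonpositive at $x^+$ for every block not contained in $\{1,\dots,\tau-1\}$. Indeed, $G_I=S_I$ near $x^+$ for all these blocks in that case, and unfolding the recursion leaves exactly $F_\tau$. There are three kinds of such blocks.

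If $I\subset\{\tau+1,\dots,N\}$, all its coordinates are zero, so $W_I=S_I=0$ at $x^+$.

If $I=\{\tau\}$, then $S_I=0$. Also $W_I(x^+)\le0$, because $x^+_{\tau,j}\ge0$ for $j\ge1$ and $g_\sigma(t)\le t_+$.

If $I=I_\ell$ with $\ell\ge1$, then in both branches of the definition of $x^+$,

$$a_\ell\sum_{i\in I}g_\sigma(x^+_{i,\ell})\ge a_\ell\,\nu_I(x^+)\ge a_\ell r_\ell=12\mu_\ell.$$

Each half $J$ of $I$ satisfies $W_J\le G_J+2\mu_{\ell-1}$ everywhere, by (17). Thus (16) gives

$$W_I(x^+)-S_I(x^+)\le4\mu_{\ell-1}-12\mu_\ell\le-8\mu_\ell.$$

Since $\mu_H=1$, this also absorbs the constant $8$ at the root. ■

### E. Proof of Theorem 3

*Item 1.* Suppose first that the second term attains the minimum in (23). Run $k-1$ iterations of Algorithm 1, and return the query $\lambda_j$ with the largest value $\mathcal L_\rho(x_j,\lambda_j)$. By (4), its dual value is within $\delta$ of the best one among the queries. Theorem 1 gives the claim.

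Otherwise, we use the following result of Devolder, Glineur and Nesterov [19]. Let $\phi$ be convex with a minimizer of norm at most $R$. Suppose that each query $\lambda$ yields an affine function $l$ with

$$0\le\phi(\lambda')-l(\lambda')\le\tfrac M2\|\lambda'-\lambda\|^2+\delta'\qquad\text{for all }\lambda'.$$

Then their fast gradient method, started at zero, has error $\mathcal O(MR^2/k^2+k\delta')$ after $k$ queries.

Let $x$ be the answer of our oracle at $\lambda$, and let $\hat x$ be an exact minimizer. By the convexity of $f$ and $\mathcal X$,

$$\mathcal L_\rho(x',\lambda)\ge d_\rho(\lambda)+\frac\rho2\|A(x'-\hat x)\|^2\qquad\text{for all }x'\in\mathcal X.$$

This implies $\frac\rho2\|A(x-\hat x)\|^2\le\delta$ and

$$d_\rho(\lambda')\ge d_\rho(\lambda)+(\lambda'-\lambda)^\top(A\hat x-b)-\frac{\|\lambda'-\lambda\|^2}{2\rho}.$$

Together with (4) and Young's inequality, these give

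$$0\le\mathcal L_\rho(x,\lambda')-d_\rho(\lambda')\le\frac{\|\lambda'-\lambda\|^2}\rho+2\delta.$$

The cited result thus applies to $\phi=-d_\rho$, with $l=-\mathcal L_\rho(x,\cdot)$, $M=2/\rho$ and $\delta'=2\delta$. The error is $\mathcal O(R^2/(\rho k^2)+k\delta)=\mathcal O(\varepsilon_k)$.

*Item 2.* Use the construction (22) with $\varepsilon=c_0\varepsilon_k$, where $c_0\le1$ is small enough that $\varepsilon\le L\eta^{p+1}/c_\star$. Take $b=0$ and $A=aI_n$, with $a^2=2\varepsilon/(\rho kD^2)$. Answer a query $\lambda$ as the oracle of Theorem 2 answers $a\lambda$.

On $\mathcal X$ we have $0\le\mathcal L_\rho-\mathcal L_0\le\varepsilon/k\le\delta$. Each answer minimizes $\mathcal L_0$ exactly, and therefore satisfies (4). For the output,

$$f^\star-d_\rho(\lambda)\ge f^\star-d_0(\lambda)-\varepsilon/k\ge3\varepsilon.$$

Finally, $\lambda^\star=-\nabla f(0)/a$. By Lemma 3 and $N\le2k$,

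$$\|\lambda^\star\|^2\le\frac{c_\star^2\varepsilon^2}{\eta^2a^2}=8c_\star^4\,\varepsilon\rho kN\le16c_\star^4c_0R^2.$$

This is at most $R^2$ when $c_0$ is small enough. ■

## References

[1] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[2] F. Bach, "Duality between subgradient and conditional gradient methods," *SIAM J. Optim.*, vol. 25, no. 1, 2015.

[3] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, vol. 2, no. 4, 1992.

[4] B. He and X. Yuan, "On the acceleration of augmented Lagrangian method for linearly constrained optimization," *Optimization Online*, 2010.

[5] R. I. Boţ, E. R. Csetnek, and D.-K. Nguyen, "Fast augmented Lagrangian method in the convex regime with convergence guarantees for the iterates," *Math. Program.*, vol. 200, 2023.

[6] X. He, N.-J. Huang, Y.-B. Xiao, and Y.-P. Fang, "Convergence of iterates and improved rates for accelerated augmented Lagrangian methods for linearly constrained convex optimization," arXiv:2605.19467, 2026.

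[7] K. A. Oikonomidis, A. Bodard, E. Laude, and P. Patrinos, "Global convergence analysis of the power proximal point and augmented Lagrangian method," arXiv preprint, 2023.

[8] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, vol. 178, 2019.

[9] Y. Nesterov, "Implementable tensor methods in unconstrained convex optimization," *Math. Program.*, vol. 186, 2021.

[10] D. Kovalev and A. Gasnikov, "The first optimal acceleration of high-order methods in smooth convex optimization," in *Advances in Neural Information Processing Systems*, 2022.

[11] M. Fazlyab, A. Koppel, A. Ribeiro, and V. M. Preciado, "A variational approach to accelerated dual methods for constrained convex optimization," manuscript; preliminary version in *Proc. American Control Conference*, 2017.

[12] A. Wibisono, A. C. Wilson, and M. I. Jordan, "A variational perspective on accelerated methods in optimization," *Proc. Natl. Acad. Sci.*, vol. 113, no. 47, 2016.

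[13] P. Dvurechensky, P. Ostroukhov, A. Gasnikov, C. A. Uribe, and A. Ivanova, "Near-optimal tensor methods for minimizing the gradient norm of convex functions and accelerated primal-dual tensor methods," *Optim. Methods Softw.*, 2024.

[14] P. Dvurechensky and Y. Nesterov, "Improved global performance guarantees of second-order methods in convex minimization," arXiv:2408.11022, 2024.

[15] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs," *Oper. Res.*, vol. 8, no. 1, 1960.

[16] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. Soc. Indust. Appl. Math.*, vol. 8, no. 4, 1960.

[17] N. Agarwal and E. Hazan, "Lower bounds for higher-order convex optimization," in *Proc. Conference on Learning Theory*, 2018.

[18] U. Jang and E. K. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points," arXiv:2607.05947, 2026.

[19] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.
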